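\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Below Factor Two for Similar Elements and \\
Metric Labeling on Complete Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

We study the problem of picking one point from each of $n$ sets in a
metric space so that the sum of pairwise distances is small.
Felzenszwalb \cite{F18} called this the \emph{similar elements}
problem. He gave a 2-approximation for it, and for the more general
metric labeling problem \cite{KT02} on complete graphs. Both algorithms
take $O(n^2k^2)$ time, where $k$ is the size of the largest set or the
number of labels.

We improve the factor 2 for both problems and for every metric. Given
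an integer $t \ge 1$, our deterministic algorithms achieve the ratio
\[
  \rho_t = 1+\sqrt{1-k^{-1/t}}
  \;\le\; \min\left\{2-\tfrac12 k^{-1/t},\; 1+\sqrt{(\ln k)/t}\right\}.
\]
They take time $(nk)^{O(t)}$ for similar elements and $n\,k^{O(t)}$ for
metric labeling, up to factors polynomial in $\log n$ and in the length
of the input numbers. This gives ratio $2-\frac12k^{-\delta}$ in
polynomial time for every fixed $\delta>0$. With
$t=\lceil\epsilon^{-2}\ln k\rceil$ it gives ratio $1+\epsilon$ in
quasi-polynomial time.

The trade-off is nearly optimal at both ends, assuming the Exponential
Time Hypothesis (ETH) or its gap version. In particular, under ETH no
constant below 2 is possible in polynomial time, so the gain over 2
has to vanish as $k$ grows.

Many metrics used in applications, including the Euclidean, $\ell_1$
and Potts metrics, have negative type. For these we give a much simpler
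polynomial-time approximation scheme. It finds a labeling with ratio
$1+1/t$ in $O(nk^{t+1})$ time for each fixed $t$, and under Gap-ETH the
exponent is optimal up to a constant factor. The case $t=1$ works for
all metrics, and recovers the factor 2 in $O(nk^2)$ time.

The algorithms of \cite{F18} follow the center star method of Gusfield
\cite{G93}, whose bound $2-2/n$ tends to 2 as $n$ grows. A factor of 2
was also obtained for team formation in \cite{KA11}. We know of no
earlier ratio for general metrics that stays below 2 as $n$ grows and
is achieved in time polynomial in $n$ and $k$. Approximation schemes
are known for dense constraint satisfaction \cite{AKK99}, for metric
partitioning \cite{FKK04}, and for \emph{maximizing} a sum of distances
\cite{CEZ16,ACLM22}. Constant factors for a maximization form of the
Potts model on complete graphs appear in \cite{GSD09}.

Our general algorithms round a linear program by conditioning, a method
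developed in \cite{BRS11,RT12,YZ14}. The closest work is that of
Manurangsi and Raghavendra \cite{MR17}, who used this method to obtain
an $O(k^{1/t})$-approximation for dense maximization problems. Those
guarantees do not transfer directly, because here the distances and
label costs can be far larger than the optimum. We deal with this by
adding three linear constraints, which make the rounding error
proportional to the value of the program.

\section{Similar Elements}
\label{sec:similar}

The input consists of nonempty sets $S_1,\ldots,S_n$ in a space with
metric $d$, each with at most $k$ points, where $k\ge2$. A solution
$x\in S_1\times\cdots\times S_n$ has cost
\[
  c(x)=\sum_{1\le i,j\le n} d(x_i,x_j),
\]
and $x^*$ denotes a solution of least cost. In this section and the
next, the input numbers are integers of at most $\beta$ bits. We make
the sets disjoint by duplicating shared points, and let $S$ be their
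union. Duplicates are at distance zero, which affects none of the
arguments.

For distributions $\mu,\nu$ on $S$ write
$d(\mu,\nu)=\sum_{a,b}\mu(a)\nu(b)d(a,b)$. We identify a point with the
distribution concentrated on it. Let $\mu_x$ be the distribution of
$x_i$ for a uniformly random $i$, so that $c(x)=n^2d(\mu_x,\mu_x)$. Put
$\mu^*=\mu_{x^*}$ and $D^*=d(\mu^*,\mu^*)$.

The algorithm tries every center $o\in S$ and every scale
\[
  B\in\{0\}\cup\{2^e/n^2 : e\in\mathbb{Z},\ 0\le e\le \beta+2\log_2 n\}.
\]
The center defines the slack in the triangle inequality,
\[
  g(a,b)=d(a,o)+d(o,b)-d(a,b).
\]
This is the quantity that the center star analysis discards. It satisfies
\begin{equation}
  0\le g(a,b)\le 2\min\{d(a,o),d(b,o)\}.
  \label{eqn:slack}
\end{equation}

Let $T=34t$. The variables of our linear program form a probability
distribution $p$ on $S^{T+1}$, which is meant to describe $T+1$ random
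elements of a solution. Let $(Z_1,\ldots,Z_{T+1})$ have distribution
$p$. Write $p(u)$ for the probability of a prefix $u$, and let
$D=\E\,d(Z_1,Z_2)$. We minimize $D$ subject to
\begin{gather}
  p \text{ is invariant under permutations of the coordinates},
  \label{eqn:sym}\\
  \E\,g(Z_1,Z_2)\le D,\qquad \E\,g(Z_1,Z_2)^2\le 16B^2,\qquad B\le D,
  \label{eqn:moments}\\
  \sum_{a\in S_i}p(w,a)=\frac{p(w)}{n}
  \qquad\text{for all } w\in S^T,\ 1\le i\le n.
  \label{eqn:balance}
\end{gather}
For fixed $o$ and $B$ the objective and the constraints are linear in
$p$. Infeasible programs are skipped.

We round an optimal $p$ once for each prefix $u\in S^j$ with
$0\le j\le T$ and $p(u)>0$. By (\ref{eqn:sym}), the variables
$Z_{j+1},\ldots,Z_{T+1}$ all have the same conditional distribution
given $u$. Call it $\mu^u$. It is an average of the $\mu^w$ over the
extensions $w\in S^T$ of $u$, so (\ref{eqn:balance}) gives
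$\mu^u(S_i)=1/n$. Hence $\mu^u=\frac1n\sum_i y_i$, where $y_i$ is a
distribution on $S_i$. For $i=1,\ldots,n$ in turn, replace $y_i$ by the
point
\[
  x^u_i=\argmin_{a\in S_i}\sum_{l\ne i}d(a,y_l).
\]
The sum of $d(y_i,y_l)$ over all pairs $i\ne l$ is affine in each
$y_i$, so no step increases it. It starts at no more than
$n^2d(\mu^u,\mu^u)$, and thus
\begin{equation}
  c(x^u)\le n^2d(\mu^u,\mu^u).
  \label{eqn:round}
\end{equation}
The output $\hat x$ is the cheapest solution found over all $o$, $B$
and $u$.

The analysis uses two lemmas. Neither involves (\ref{eqn:balance}), and
both will be used again for metric labeling.

\begin{lemma}
\label{lem:feasible}
Let $Z_1,\ldots,Z_{T+1}$ be independent with distribution $\mu^*$. Then
$D=D^*$, and (\ref{eqn:sym}) and (\ref{eqn:moments}) hold for one of the
pairs $(o,B)$ tried by the algorithm.
\end{lemma}

\begin{proof}
Only (\ref{eqn:moments}) needs an argument. The average of
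$d(x^*_r,\mu^*)$ over $r$ is $D^*$, so some $o=x^*_r$ has
$d(o,\mu^*)\le D^*$. Since $n^2D^*$ is an integer between $0$ and
$n^22^\beta$, some scale has $B\le D^*\le 2B$. For these choices,
\[
  \E\,g(Z_1,Z_2)=2d(o,\mu^*)-D^*\le D^*.
\]
By (\ref{eqn:slack}) we have $g(a,b)^2\le 4d(a,o)d(b,o)$, and
independence gives
\[
  \E\,g(Z_1,Z_2)^2\le 4d(o,\mu^*)^2\le 16B^2. \qedhere
\]
\end{proof}

For $0\le j\le T$ let $h_j=H(Z_{j+1}\mid Z_1,\ldots,Z_j)$, where $H$ is
Shannon entropy with natural logarithms.

\begin{lemma}
\label{lem:condition}
Suppose $p$ satisfies (\ref{eqn:sym}) and (\ref{eqn:moments}), and
$h_0-h_T\le\ln k$. Then for some $j<T$ the random prefix
$U=(Z_1,\ldots,Z_j)$ satisfies
\[
  \E\,d(\mu^U,\mu^U)\le\rho_t D.
\]
\end{lemma}

\begin{proof}
The differences $h_j-h_{j+1}$ for $0\le j<T$ add up to at most $\ln k$.
Choose $j$ so that $\eta=h_j-h_{j+1}$ is at most $(\ln k)/T$. Let $P$ be
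the distribution of $(U,Z_{j+1},Z_{j+2})$, and let
$Q(u,a,b)=p(u)\mu^u(a)\mu^u(b)$. The relative entropy of $P$ with
respect to $Q$ is a conditional mutual information, and by
(\ref{eqn:sym}),
\begin{equation}
  \E_P\ln(P/Q)=H(Z_{j+2}\mid U)-H(Z_{j+2}\mid U,Z_{j+1})=\eta.
  \label{eqn:kl}
\end{equation}

Regard $d$ and $g$ as functions of the last two coordinates $(a,b)$.
Under $P$ this pair is distributed as $(Z_1,Z_2)$. Each of $a$ and $b$
has the same marginal under $P$ and $Q$, so $d+g=d(a,o)+d(o,b)$ has the
same mean under both. It follows that
\[
  \E\,d(\mu^U,\mu^U)=\E_Q\,d=D+\E_P\,g-\E_Q\,g.
\]
If $\E_P\,g\le\E_Q\,g$ we are done. Otherwise $D\ge\E_P\,g>0$, and we
can write $\E_P\,g-\E_Q\,g=sD$ with $0<s\le1$. It remains to show that
$s^2\le1-k^{-1/t}$.

Let $f=1+(g-\E_P\,g)/D$. From $g\ge0$ and (\ref{eqn:moments}) we get
\[
  f\ge0,\qquad \E_P f=1,\qquad
  \E_P f^2\le1+\frac{\E_P\,g^2}{D^2}\le17,\qquad \E_Q f=1-s.
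\]
For $\xi\ge0$ the Cauchy--Schwarz inequality gives
\[
  1=(\E_P f)^2\le \E_P\Big[\frac{f}{1+\xi f}\Big]\,\E_P[f(1+\xi f)]
  \le(1+17\xi)\,\E_P\Big[\frac{f}{1+\xi f}\Big].
\]
Dividing by $1+17\xi$ and integrating over $0\le\xi\le\lambda$, we find
that for every $\lambda\ge0$,
\[
  \E_P\ln(1+\lambda f)\ge\tfrac1{17}\ln(1+17\lambda).
\]
In the other direction, (\ref{eqn:kl}) and Jensen's inequality give
\[
  \E_P\ln(1+\lambda f)-\eta=\E_P\ln\frac{(1+\lambda f)Q}{P}
  \le\ln\E_Q(1+\lambda f)=\ln(1+\lambda(1-s)).
\]
Together these show that
\[
  17\eta\ge\ln(1+17\lambda)-17\ln(1+\lambda(1-s)).
\]
If $s=1$ the right side is unbounded in $\lambda$, so $s<1$. Take
$\lambda=s/(16(1-s))$. Then $1+\lambda(1-s)=1+s/16$ and
$1+17\lambda=(1+s/16)/(1-s)$, and we obtain
\[
  17\eta\ge-\ln(1-s)-16\ln(1+s/16)\ge-\ln(1-s)-s
  =\sum_{r\ge2}\frac{s^r}{r}\ge-\tfrac12\ln(1-s^2).
\]
The last step keeps only the terms with even $r$. We conclude that
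$1-s^2\ge e^{-34\eta}\ge k^{-1/t}$.
\end{proof}

\begin{theorem}
\label{thm:similar}
For every metric and every integer $t\ge1$, the solution $\hat x$ to the
similar elements problem satisfies
\[
  c(\hat x)\le\Big(1+\sqrt{1-k^{-1/t}}\Big)\,c(x^*).
\]
\end{theorem}

\begin{proof}
Take $o$ and $B$ from Lemma~\ref{lem:feasible}. Independent samples
from $\mu^*$ also satisfy (\ref{eqn:balance}), so the program is
feasible and its optimal solution has $D\le D^*$. For that solution,
$h_0\le\ln|S|\le\ln(nk)$. Also $h_T\ge\ln n$, because every $\mu^w$
gives mass $1/n$ to each of $n$ disjoint sets. So
Lemma~\ref{lem:condition} applies, and with (\ref{eqn:round}) it gives
\[
  c(\hat x)\le\E\,c(x^U)\le n^2\rho_tD\le n^2\rho_tD^*=\rho_t\,c(x^*).
  \qedhere
\]
\end{proof}

There are $O(nk(\beta+\log n))$ pairs $(o,B)$. Each gives a linear
program with $(nk)^{O(t)}$ variables and constraints, followed by
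$(nk)^{O(t)}$ roundings.

\begin{remark}
The solution in Theorem~\ref{thm:similar} can be computed
deterministically in time $(nk)^{O(t)}\beta^{O(1)}$.
\end{remark}

\section{Metric Labeling on Complete Graphs}
\label{sec:labeling}

Now there are $n$ nodes, a set $L$ of $k\ge2$ labels with a metric $d$,
and a cost $m_i(a)\ge0$ for giving label $a$ to node $i$. Write
$m(x)=\sum_i m_i(x_i)$. A labeling $x\in L^n$ has cost
\[
  c(x)=m(x)+\sum_{i<j}d(x_i,x_j)=m(x)+\frac{n^2}{2}d(\mu_x,\mu_x).
\]
Let $x^*$ minimize this cost. We keep the rest of the notation of
Section~\ref{sec:similar}, with $L$ in place of $S$.

The nodes will enter the linear program only through the polytope
\[
  \Pi=\operatorname{conv}\{(\mu_x,m(x)):x\in L^n\}\subset\mathbb{R}^{k+1}.
\]
The variables are a distribution $p$ on $L^{T+1}$ and a number $q(w)$
for each $w\in L^T$. Put $M=\sum_w q(w)$. For each pair $(o,B)$ we
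minimize $M+\frac{n^2}{2}D$ subject to (\ref{eqn:sym}),
(\ref{eqn:moments}) and
\begin{equation}
  \big(p(w,\cdot),\,q(w)\big)\in p(w)\,\Pi
  \qquad\text{for all } w\in L^T.
  \label{eqn:cone}
\end{equation}
This says that the vector on the left lies in the cone generated by
$\Pi$, so it is a system of linear constraints.

Consider an optimal solution. For each $w$ with $p(w)>0$, constraint
(\ref{eqn:cone}) provides a distribution over labelings under which
$\mu_x$ has mean $\mu^w$ and $m(x)$ has mean $q(w)/p(w)$. For a prefix
$u$ with $p(u)>0$, mix these distributions over the extensions $w$ of
$u$, with weights $p(w)/p(u)$. Let $M^u$ be the mean of $m(x)$ under
the mixture, and let $y_i$ be the marginal of $x_i$. Then
$\frac1n\sum_i y_i=\mu^u$. Moreover $\E\,M^U=M$ for
$U=(Z_1,\ldots,Z_j)$ and any $j\le T$.

For $i=1,\ldots,n$ in turn, replace $y_i$ by the label
\[
  x^u_i=\argmin_{a\in L}\Big(m_i(a)+\sum_{l\ne i}d(a,y_l)\Big).
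\]
No step increases $\sum_{i,a}y_i(a)m_i(a)+\sum_{i<l}d(y_i,y_l)$, so
\begin{equation}
  c(x^u)\le M^u+\frac{n^2}{2}d(\mu^u,\mu^u).
  \label{eqn:round2}
\end{equation}
Again $\hat x$ is the cheapest labeling found.

\begin{theorem}
\label{thm:labeling}
For every metric and every integer $t\ge1$, the labeling $\hat x$ of the
complete graph satisfies
\[
  c(\hat x)\le\Big(1+\sqrt{1-k^{-1/t}}\Big)\,c(x^*).
\]
\end{theorem}

\begin{proof}
Take $o$ and $B$ from Lemma~\ref{lem:feasible}. Independent samples
from $\mu^*$, together with $q(w)=p(w)m(x^*)$, give a feasible solution
of value $c(x^*)$. So the optimal solution has
$M+\frac{n^2}{2}D\le c(x^*)$. It also has $h_0\le\ln k$ and $h_T\ge0$.
By Lemma~\ref{lem:condition} and (\ref{eqn:round2}),
\[
  c(\hat x)\le\E\,c(x^U)\le M+\rho_t\frac{n^2}{2}D\le\rho_t\,c(x^*),
\]
where the last step uses $M\ge0$.
\end{proof}

The algorithm can be implemented in time nearly linear in $n$. We use
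the equivalence of optimization and separation \cite[Chapter 6]{GLS88}.
For a rational polytope, an exact oracle for either task yields the
other, in oracle time polynomial in the dimension, the length of the
query and a bound on the encoding length of a vertex.

Let $K=k^{T+1}+\beta+\log n$. The vertices of $\Pi$ have encoding
length $K^{O(1)}$. A linear function of $(\mu_x,m(x))$ is a sum of one
term per node, so a labeling that optimizes it is found with $O(nk)$
arithmetic operations. Thus separation over $\Pi$ takes time
$nK^{O(1)}$.

To separate (\ref{eqn:cone}), first check the valid inequalities
$p\ge0$ and $0\le q(w)\le n2^\beta p(w)$. These settle the case
$p(w)=0$. If $p(w)>0$, divide by $p(w)$, separate over $\Pi$, and
homogenize any violated inequality. The program has $K^{O(1)}$
variables, and each constraint has encoding length $K^{O(1)}$. It is
therefore solved in time $nK^{O(1)}$.

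To find the distribution over labelings for $w$, run the separation
algorithm on the point $(\mu^w,q(w)/p(w))\in\Pi$, and record the
$K^{O(1)}$ labelings returned by the optimization oracle. The run would
be the same if $\Pi$ were generated by these labelings alone. So the
point lies in the smaller polytope, and a linear program of size
$K^{O(1)}$ finds the weights.

Finally, a rounding takes $O(nk^2)$ operations if we maintain
$\sum_l y_l$, and $c(x)$ can be evaluated from $\mu_x$ with $O(n+k^2)$
operations. There are $K^{O(1)}$ choices of $o$, $B$ and $u$, and all
numbers have $K^{O(1)}$ bits.

\begin{remark}
The labeling in Theorem~\ref{thm:labeling} can be computed
deterministically in time $n\,k^{O(t)}(\beta+\log n)^{O(1)}$.
\end{remark}

\section{Metrics of Negative Type}

A metric has \emph{negative type} if
$\sum_{a,b}\phi(a)\phi(b)d(a,b)\le0$ whenever $\sum_a\phi(a)=0$. Every
metric that embeds isometrically in $\ell_1$ has this property
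\cite{DL97}. Examples include finite Euclidean, tree, uniform (Potts)
and truncated linear metrics. Taking $\phi=\mu-\sigma$ for two
distributions gives
\begin{equation}
  d(\mu,\mu)\le2d(\mu,\sigma)-d(\sigma,\sigma).
  \label{eqn:negative}
\end{equation}
When $\sigma$ is a single point, (\ref{eqn:negative}) holds in every
metric by the triangle inequality.

Negative type was used for maximizing sums of distances in
\cite{CEZ16}. Here we combine it with exhaustive sampling \cite{AKK99}
to obtain a star with $t$ centers. For $z\in L^t$ let $\sigma_z$ be the
distribution of a uniformly random entry of $z$, and define
\[
  c^z(x)=\sum_{i=1}^n\big(m_i(x_i)+n\,d(x_i,\sigma_z)\big)
  -\frac{n^2}{2}d(\sigma_z,\sigma_z).
\]
A minimizer $x^z$ of $c^z$ is found one node at a time,
\[
  x^z_i=\argmin_{a\in L}\big(m_i(a)+n\,d(a,\sigma_z)\big).
\]
The algorithm picks the tuple $\hat z\in L^t$ that minimizes $c^z(x^z)$
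and returns $\hat x=x^{\hat z}$.

\begin{theorem}
\label{thm:negative}
If $d$ has negative type, or if $t=1$ and $d$ is any metric, then
\[
  c(\hat x)\le(1+1/t)\,c(x^*).
\]
\end{theorem}

\begin{proof}
By (\ref{eqn:negative}), $c(x)\le c^z(x)$ for all $x$ and $z$. Hence for
every $z$,
\[
  c(\hat x)\le c^{\hat z}(\hat x)\le c^z(x^z)\le c^z(x^*).
\]
Draw the entries of $z$ independently from $\mu^*$. Then
$\E\,d(\mu^*,\sigma_z)=D^*$ and
$\E\,d(\sigma_z,\sigma_z)=(1-1/t)D^*$. So
\[
  \E\,c^z(x^*)=m(x^*)+\Big(1+\frac1t\Big)\frac{n^2}{2}D^*
  \le\Big(1+\frac1t\Big)c(x^*). \qedhere
\]
\end{proof}

For each $z$ we tabulate $d(\cdot,\sigma_z)$ with $O(tk)$ operations,
and then find $x^z$ and $c^z(x^z)$ with $O(nk+t)$ more.

For similar elements we halve the objective, set $m_i=0$, restrict
$x_i$ to $S_i$ and let $z$ range over $S^t$. The same proof applies. We
may instead draw independent uniform indices $r_1,\ldots,r_t$ and search
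only $S_{r_1}\times\cdots\times S_{r_t}$. This set contains
$(x^*_{r_1},\ldots,x^*_{r_t})$, whose entries are independent samples
from $\mu^*$, so the bound then holds in expectation.

\begin{remark}
With unit-cost arithmetic and distance evaluations, the algorithm of
Theorem~\ref{thm:negative} takes $O((n+t)k^{t+1})$ time for metric
labeling. For similar elements it takes $O(t(nk)^{t+1})$ time, or
$O(tnk^{t+1})$ time with the ratio holding in expectation.
\end{remark}

\section{Lower Bounds}

We now show that the exponents above cannot be improved much.
Algorithms in this section are deterministic. After scaling, all
instances use integers of $O(\log nk)$ bits.

We start from a 3-CNF formula with $v$ variables, in which each clause
has three distinct variables and each variable occurs in five clauses.
An \emph{answer} for a variable is a bit, and an answer for a clause is
one of its seven satisfying assignments. Each of the $5v$
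clause--variable incidences is \emph{consistent} if its two answers
agree on the variable. Call the formula \emph{far} if every choice of
answers leaves at least a fraction $\theta$ of the incidences
inconsistent. For a suitable constant $\theta>0$, distinguishing
satisfiable formulas from far ones
\begin{itemize}
\item is impossible in time $2^{v^{1-\delta}}$ for any $\delta>0$ under
  ETH \cite{IP01}, by the PCP theorem of \cite{D07};
\item is impossible in time $O(2^{\gamma v})$ for some $\gamma>0$ under
  Gap-ETH \cite{D16,MR17}.
\end{itemize}
In both cases the regular form comes from the linear-size reduction in
\cite{Fe98}.

A \emph{free game} \cite{AIM14} has question sets $Q_1,Q_2$, answer
sets $A_1,A_2$ and a payoff
$F:Q_1\times Q_2\times A_1\times A_2\to[0,1]$. Two players receive
independent uniform questions and answer without communicating. The
value $\omega$ is the largest expected payoff, and the size is
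$N=|Q_1||Q_2||A_1||A_2|$. We use two known results.
\begin{enumerate}
\item[(A)] \emph{Birthday repetition} \cite[Theorem 2 of the arXiv
  version]{MR17}. For $1\le\ell\le v$, ask one player about a random set
  of $\ell$ clauses and the other about a random set of $\ell$
  variables. Pay 1 if all incidences between the two sets are
  consistent, and 0 otherwise. This game has
  $\log N=O(\ell\log(2v/\ell))$. Its value is 1 if the formula is
  satisfiable, and at most $2\cdot2^{-\kappa\ell^2/v}$ if it is far,
  where $\kappa>0$ depends only on $\theta$.
\item[(B)] \emph{Small error} (a case of \cite[Theorem 1.2]{Go26}). Let
  $\epsilon_N=2^{-\lceil(\log N)^{1/3}\rceil}$ and fix $\delta>0$. Under
  ETH, the value of a free game cannot be estimated to within
  $\epsilon_N$ in time $N^{(\epsilon_N^{-2}\log N)^{1-\delta}}$.
\end{enumerate}
We transfer these results by the standard device of taking all
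distances in $[1,2]$.

\begin{theorem}
\label{thm:lower}
The following hold both for similar elements and for metric labeling on
complete graphs.
\begin{enumerate}
\item[(i)] Under ETH, for fixed $\epsilon,\delta\in(0,1)$, ratio
  $2-\epsilon$ is impossible in time $(nk)^{(\log nk)^{1-\delta}}$.
\item[(ii)] Under Gap-ETH there is $c_0>0$ such that, for every large
  fixed $t$, ratio $2-\frac12k^{-1/t}$ is impossible in time
  $(nk)^{c_0t/\log^2t}$. The same is then true of ratio $\rho_t$.
\item[(iii)] Under ETH, for fixed $\delta\in(0,1)$, no algorithm that
  takes $\epsilon$ as input achieves ratio $1+\epsilon$ in time
  $(nk)^{\epsilon^{-2+\delta}(\log nk)^{O(1)}}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Given a free game, list each pair in $Q_1\times Q_2$ exactly $N$ times,
as $(q_1,r_1),\ldots,(q_n,r_n)$. Let $S_i=\{i\}\times A_1\times A_2$.
For distinct points set
\[
  d\big((i,a,b),(j,a',b')\big)
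  =2-\tfrac12\big(F(q_i,r_j,a,b')+F(q_j,r_i,a',b)\big).
\]
These distances are symmetric and lie in $[1,2]$, so they form a metric.

A solution $x_i=(i,a_i,b_i)$ defines randomized strategies. On question
$q$ the first player answers $a_i$ for a random $i$ with $q_i=q$. On
question $r$ the second answers $b_j$ for a random $j$ with $r_j=r$.
The expected payoff is $n^{-2}\sum_{i,j}F(q_i,r_j,a_i,b_j)$. It is at
most $\omega$, with equality when $x$ records optimal deterministic
strategies. The terms $i=j$ of the formula for $d$ add up to at most
$2n$ and are absent from $c(x)$. As $n\ge N$,
\[
  2-\omega-2/N\le c(x^*)/n^2\le2-\omega.
\]
For metric labeling take $L=\bigcup_iS_i$, with $m_i=0$ on $S_i$ and
$m_i=2n^2$ elsewhere. The optimum is then half as large. In both
problems $n,k\le N^2$, and the construction takes time $N^{O(1)}$.
Rescaling the cost of a $\rho$-approximate solution gives a number $Y$
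with
\begin{equation}
  2-\omega-2/N\le Y\le\rho\,(2-\omega).
  \label{eqn:estimate}
\end{equation}

For (i), apply (A) with $\ell=\lceil C\sqrt v\rceil$, where $C$ is large
enough that far formulas have $\omega\le\epsilon/2$. For large $v$,
(\ref{eqn:estimate}) gives $Y>2-\epsilon$ for far formulas and
$Y\le2-\epsilon$ for satisfiable ones. Since $\log N=O(\sqrt v\log v)$,
the total time is at most $2^{v^{1-\delta/3}}$, contrary to ETH.

For (ii), apply (A) with $\ell=\lceil\alpha v\rceil$, where
$\alpha=C(\log t)/t<1$ and $C\ge1$. For large $v$ we have
$\log_2N\le C_1\alpha v\log t$ with an absolute constant $C_1$. Hence
$N^{2/t}\le2^{(2C_1/C)\alpha^2v}$. Fix $C>2C_1/\kappa$. Far formulas
then have $\omega+2/N=o(N^{-2/t})$, and so $Y\ge2-o(N^{-2/t})$.
Satisfiable formulas have $Y\le2-\frac12N^{-2/t}$. The logarithm of the
total time is
\[
  O\big((1+c_0t/\log^2t)\log N\big)=O\big((c_0+t^{-1}\log^2t)\,v\big).
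\]
For small $c_0$ and large $t$ this contradicts Gap-ETH.

For (iii), round the payoffs of a given game to multiples of $1/N$ and
use (\ref{eqn:estimate}) with $\rho=1+\epsilon_N/4$. For large $N$, the
number $2-Y$ is within $\epsilon_N$ of the original value. Since
$1/\epsilon_N$ exceeds every fixed power of $\log N$, the time is at
most $N^{(\epsilon_N^{-2}\log N)^{1-\delta/4}}$. This contradicts (B).
\end{proof}

The last bound matches Theorem~\ref{thm:negative}. It uses a covering
gadget of the kind found in \cite{Fe98}.

\begin{theorem}
Under Gap-ETH there is $c_1>0$ such that, for every small fixed
$\epsilon>0$, neither problem admits ratio $1+\epsilon$ in time
$(nk)^{c_1/\epsilon}$. This holds even if all distinct points are at
distance 1.
\end{theorem}

\begin{proof}
Let $b=\lfloor\theta/(64\epsilon)\rfloor$. Split the variables of the
formula into $b$ blocks and the clauses into $b$ further blocks, as
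evenly as possible. Each block meets at most $J=5v/b+5$ incidences. A
label is a block together with an answer for each of its members, so
$k=2^{O(\epsilon v)}$ for large $v$.

For each incidence $e$ create four nodes $e_{\rm var}$, $e_{\rm cl}$,
$e_0$ and $e_1$, so that $n=20v$. A label whose block contains the
variable of $e$ \emph{covers} $e_{\rm var}$ and $e_h$, where $h$ is its
answer for that variable. A label whose block contains the clause of $e$
covers $e_{\rm cl}$ and $e_{1-h}$, where $h$ is the value of the
variable in its answer for that clause. Put
$\tau=2J/n=(1+o(1))/(2b)$. One label covers at most $\tau n$ nodes, and
two labels from the same block together cover at most $\frac32\tau n$.

Let $S_i$ be the set of labels covering node $i$, and let $m_i$ be $0$
on $S_i$ and $n^2$ elsewhere. Every $S_i$ is nonempty, so an optimal
labeling has $x_i\in S_i$ for all $i$. In both problems the cost of such
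an $x$ is a fixed multiple of $1-\sum_a\mu_x(a)^2$.

If the formula is satisfiable, the $2b$ labels given by a satisfying
assignment cover all nodes. Some $x$ then has
$\sum_a\mu_x(a)^2\ge1/(2b)$.

Suppose the formula is far, and take any $x$ with $x_i\in S_i$ for all
$i$. Call a label $a$ heavy if $\mu_x(a)>\frac34\tau$. Each block has at
most one heavy label. Extend the heavy labels to one label per block.
The resulting answers leave at least $5\theta v$ incidences $e$
inconsistent, and for each of these one of $e_0,e_1$ is covered by no
heavy label. So at least a fraction $\theta/4$ of the nodes have labels
that are not heavy. For large $v$,
\[
  \sum_a\mu_x(a)^2=\frac1n\sum_i\mu_x(x_i)
  \le\tau\Big(1-\frac{\theta}{16}\Big)
  \le\frac1{2b}-\frac{\theta}{64b}\le\frac1{2b}-\epsilon.
\]
The normalized optimum is thus at most $1-\frac1{2b}$ for satisfiable
formulas and at least $1-\frac1{2b}+\epsilon$ for far ones. A
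$(1+\epsilon)$-approximation distinguishes the two cases. The total time
is $2^{O((c_1+\epsilon)v)}$, which contradicts Gap-ETH for small $c_1$
and $\epsilon$.
\end{proof}

\end{document}
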